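# FedYogi under Limited Client Participation: A Square-Root Law for Participation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive server optimiser with a fixed decay rate $\beta_2$ can stall at a non-stationary point even when its input is unbiased, because it discounts rare large updates. Existing theory treats Adam and Yogi alike in this respect. We prove that they differ. Let $M$ of $N$ clients participate in each round, and put $\gamma=1-\beta_2$ and $R=\min\{N/M,1/\gamma\}$. On non-convex problems, each partial derivative at a limit of FedYogi is at most $O(\gamma\sqrt R)$ times the mean absolute client derivative, and this order is attained for $M=1$. For FedAdam the same ratio can be $\Omega(\gamma R)$. Thus Yogi's relative bias stays $O(\sqrt{1-\beta_2})$ however rarely clients participate, while Adam's grows to a constant. The analysis includes momentum, bias correction and quantised client states. For convex problems we also prove a finite-time separation, valid for arbitrary input sequences.

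## 1 Introduction

In cross-device federated learning, a parameter may matter to only a few clients, each of whom is seldom available. The server then receives many small updates for that parameter and an occasional large one. FedAdaVR (Howlader et al., 2026) responds by storing every client's latest update and passing a variance-reduced estimate to an adaptive optimiser. Its variant FedAdaVR-Quant stores these updates at low precision. The accompanying theory covers Adagrad with exact storage.

That study also contains an observation which its authors found surprising. FedYogi, a baseline that stores no client updates, remained strong at participation rates of 1–2%, whereas FedAdam did poorly. On CIFAR-10 with three classes per client, FedYogi reached 56.4% accuracy, the table-based FedVARP 53.3%, and FedAdam 29.8%. Tuning may account for some of this difference, but it raises a structural question.

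*Does Yogi's accumulator, by itself, protect the contribution of clients who are usually absent?*

We show that it does, and determine to what extent. The contributions are as follows.

- We bound Yogi's bias in each coordinate by $O(\gamma\sqrt R)$ times a **first** absolute moment of its input. No variance, gradient bound or stabiliser $\epsilon$ enters the conclusion. The result covers FedYogi and the Yogi versions of FedAdaVR and FedAdaVR-Quant (Theorem 4.4).
- We show that this order is attained, and that Adam's bias can be $\Omega(\gamma R)$, even with an Int8 or Int4 table (Theorem 4.6 and Remark 4.7).
- We prove a finite-time convex guarantee for Yogi, with an explicit constant, that Adam cannot match at any learning rate (Theorem 4.8).

To our knowledge, these are the first guarantees that separate Yogi from Adam. Earlier work is discussed in Appendix A, and the proofs are in Appendix B.

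## 2 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. In round $t\ge1$, the server draws a uniform $M$-subset $S^{(t)}$ of the clients, independently of the past, where $M\le N/2$. To isolate the effect of participation, each selected client returns its exact gradient at the current model $\mathbf w^{(t)}$. Throughout,

$$\gamma=1-\beta_2,\qquad R=\min\{N/M,\ 1/\gamma\}.$$

So $R$ is the shorter of a client's mean return time and the optimiser's nominal memory.

## 3 FedYogi, FedAdaVR and FedAdaVR-Quant

The three methods differ in a storage map $Q:\mathbb R^d\to\mathbb R^d$. The stored states $\mathbf y_i$ start at zero. The server forms

$$\mathbf G^{(t)}=\frac1M\sum_{i\in S^{(t)}}\bigl(\nabla f_i(\mathbf w^{(t)})-\mathbf y_i\bigr)+\frac1N\sum_{i=1}^N\mathbf y_i,$$

and then sets $\mathbf y_i=Q(\nabla f_i(\mathbf w^{(t)}))$ for $i\in S^{(t)}$. Taking $Q=0$ gives FedYogi, the identity gives FedAdaVR, and quantisation followed by dequantisation gives FedAdaVR-Quant. In every case $\mathbf G^{(t)}$ has conditional mean $\nabla f(\mathbf w^{(t)})$.

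For a coordinate $g_t$ of $\mathbf G^{(t)}$, Yogi starts from $m_0=v_0=0$ and computes

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=v_{t-1}+\gamma g_t^2\operatorname{sgn}(g_t^2-v_{t-1}),$$

$$w_{t+1}=w_t-\eta_tu_t,\qquad u_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}.$$

Adam uses $v_t=\beta_2v_{t-1}+\gamma g_t^2$ instead. All results also hold without the bias corrections.

We measure the heterogeneity left after storage by

$$\rho_j(\mathbf w)=\frac1N\sum_i|e_{ij}-\bar e_j|,\qquad \mathbf e_i=\nabla f_i(\mathbf w)-Q(\nabla f_i(\mathbf w)),\qquad \bar{\mathbf e}=\frac1N\sum_i\mathbf e_i .$$

**Where Yogi differs from Adam.** Adam's accumulator decays geometrically during a client's absence, so the returning update is largely normalised away. Yogi's accumulator falls only by $\gamma g_t^2$, which is small in a quiet round. This intuition is not enough for a proof. Yogi's accumulator can still visit very low levels, and those visits receive the largest step sizes. The analysis must therefore control all scales together.

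## 4 Convergence Analysis

**Assumption 4.1 (Regularity).** Each $\nabla f_i$ is continuous and bounded. The map $Q$ is measurable and bounded on bounded sets.

**Assumption 4.2 (Optimiser constants).** $0\le\beta_1<1$, $0<\gamma\le(1-\beta_1)/2$ and $0<\epsilon\le1$.

**Assumption 4.3 (Learning rates).** The sequence $\eta_t$ is non-increasing, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Role of the assumptions.** In Theorem 4.4 the gradient bound is used only qualitatively. The usual values $\beta_1=0.9$, $\beta_2=0.999$, $\epsilon=10^{-8}$ satisfy Assumption 4.2.

**Theorem 4.4 (Participation bias of Yogi).** *There is an absolute constant $C$ with the following property. Suppose Assumptions 4.1–4.3 hold, let $\Omega$ be the set of accumulation points of the iterates, and consider the inequality*

$$|\partial_jf(\mathbf w)|\le\kappa\bigl(|\partial_jf(\mathbf w)|+\rho_j(\mathbf w)\bigr),\qquad \kappa=C\gamma\sqrt R+\frac{4\gamma}{1-\beta_1}.\tag{1}$$

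*Almost surely, on the event that the iterates are bounded and $Q$ is continuous at $\nabla f_i(\mathbf w)$ for all $i$ and all $\mathbf w\in\Omega$:*

*(a) if the iterates converge, their limit satisfies (1) for every $j$;*

*(b) whether or not they converge, for each $j$ some point of $\Omega$ satisfies (1);*

*(c) if the $f_i$ are separable and $Q$ acts coordinate-wise, in particular if $d=1$, every point of $\Omega$ satisfies (1) for every $j$.*

The continuity condition is automatic for FedYogi and FedAdaVR. For a quantiser it excludes rounding ties.

**Corollary 4.5.** *If $\kappa\le1/2$, the limit in (a) satisfies $|\partial_jf|\le\frac{4\kappa}N\sum_i|e_{ij}|$. Here $e_{ij}=\partial_jf_i$ for FedYogi and $e_{ij}=0$ for FedAdaVR. For the $b$-bit integer quantiser of FedAdaVR-Quant,*

$$|e_{ij}|\le\min\{|\partial_jf_i|,\ \|\nabla f_i\|_\infty/(2^b-2)\}.$$

The use of a first moment matters. For a coordinate used by one client, the standard deviation of FedYogi's input exceeds $\rho_j$ by a factor of order $\sqrt{N/M}$.

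**Theorem 4.6 (Lower bounds).** *Let $d=1$ and $Q=0$, and suppose Assumptions 4.2 and 4.3 hold. In each case below there are convex, smooth, Lipschitz clients for which the iterates are almost surely bounded, although $f'\ge\kappa_0(|f'|+\rho)>0$ on all of $\mathbb R$.*

*(a) Adam, with $M\le N/3$ and $\kappa_0=\gamma R/63$.*

*(b) Yogi, with $M=1$, $R\ge R_0(\beta_1)$ and $\kappa_0=c\gamma\sqrt R$, where $c>0$ is absolute.*

Because these runs are bounded, $f$ can be given a minimum far to the left while changing the run only with arbitrarily small probability.

For fixed $\beta_1$, a small relative bias $\kappa$ therefore requires Adam to have memory $1/\gamma=\Omega(N/(M\kappa))$. For Yogi, $1/\gamma=O(1/\kappa^2)$ suffices at every participation rate.

**Remark 4.7 (An integer table does not repair Adam).** Let $N$ be even. Add to instance (a) a second coordinate in the same tensor, with slope $\Lambda$ for half the clients and $-\Lambda$ for the rest, where $\Lambda>(2^b-2)\max_i\sup|f_i'|$. The quantiser stores the second coordinate exactly and the first as zero. The first coordinate of FedAdaVR-Quant with Adam then follows FedAdam exactly.

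The last result needs neither smoothness nor random participation.

**Theorem 4.8 (Finite-time guarantee).** *Suppose Assumption 4.2 holds. Run Yogi with constant rate $\eta=\frac D4\sqrt{\gamma(1-\beta_1)}$, clipping the iterates to a box $\mathcal W$ of side $D$. For every input sequence with $\|\mathbf G^{(t)}\|_\infty\le G$ and every $\mathbf w\in\mathcal W$,*

$$\sum_{t=1}^T\langle\mathbf G^{(t)},\mathbf w^{(t)}-\mathbf w\rangle\le\frac52\sqrt{\frac{\gamma}{1-\beta_1}}\;D\sum_{t=1}^T\|\mathbf G^{(t)}\|_1+C_{\beta_1,\beta_2}\,dD(G+\epsilon).\tag{2}$$

*For Adam there are a bounded scalar sequence and a comparator for which, at every constant rate, the left side is at least $\frac13D\sum_t|G^{(t)}|-O(1)$.*

If $f$ is convex, taking expectations in (2) bounds the expected suboptimality over $\mathcal W$ of the averaged iterate by

$$\tfrac52\sqrt{\gamma/(1-\beta_1)}\;D\sup_t\mathbb E\|\mathbf G^{(t)}\|_1+O(1/T)$$

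for every storage map allowed by Assumption 4.1. For FedYogi the supremum is at most $\sup_{\mathcal W}\frac1N\sum_i\|\nabla f_i\|_1$, whatever the value of $M$.

## 5 Conclusion and Future Work

Yogi's additive accumulator limits participation bias without any per-client state. In the worst case its relative bias has order $\gamma\sqrt R$, whereas Adam's is at least of order $\gamma R$.

**Limitations and Future Work.** Theorem 4.4 is asymptotic and concerns bounded runs. In part (b), the accumulation point may depend on the coordinate. The constant $C$ is large, so only Theorem 4.8 gives a numerical guarantee at $\beta_2=0.999$. Sharpness for Yogi is proved for $M=1$. We do not treat multiple local steps, AdaBelief or Lamb. We ran no experiments and do not claim that this mechanism caused the accuracy gap quoted in Section 1.

## Appendix A. Extended Related Work and Algorithmic Differences

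**Yogi.** Zaheer et al. (2018) introduced the additive update to stop the effective learning rate from rising quickly, so the intuition in Section 3 is theirs. Their theorems give Adam and Yogi bounds of the same form, $O(1/T+\sigma^2)$, under a condition $1-\beta_2=O(\epsilon^2/G^2)$. The federated analysis of Reddi et al. (2021) also treats the two alike. Ibragimov and Jentzen (2026) prove convergence of Yogi with exact gradients, where sampling bias does not arise.

**Bias of Adam.** Failure under rare large gradients is due to Reddi et al. (2018), and both of our Adam instances adapt their examples. Défossez et al. (2022) and Zhang et al. (2022) obtain guarantees that improve as $\beta_2\to1$. Dereich and Jentzen (2024) identify Adam's limits as zeros of a modified vector field. Kar (2026) derives biased fixed points for rare tokens, with periodic arrivals and no momentum. Our main addition is the upper bound for Yogi, which is uniform over input distributions.

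**Other remedies.** AMSGrad (Reddi et al., 2018) uses an accumulator that never decreases. FedVARP (Jhunjhunwala et al., 2022) and FedAdaVR remove participation noise using $O(Nd)$ storage. We analyse Yogi unchanged.

**Proof techniques.** Occupation measures are standard in stochastic approximation (Borkar, 2008). The treatment of momentum in Appendix B.5 follows Alacaoglu et al. (2020). The new ingredients are inequality (5) and its iteration across scales in Lemma B.2.

## Appendix B. Convergence Analysis for FedYogi

### B.1 Basic Notation

Fix a coordinate and a bound $|g_t|\le G$, valid for all coordinates. Put

$$q=\sqrt{\beta_2},\qquad h(v)=\frac1{\sqrt v+\epsilon},\qquad h_t=h(v_t),\qquad\delta(v,g)=h(v)-h(v+\gamma g^2).$$

Assumption 4.2 gives $\gamma\le1/2$ and $q-\beta_1\ge(1-\beta_1)/2$. The function $h$ is convex and decreasing, and $h(\theta v)\le h(v)/\sqrt\theta$ for $0<\theta\le1$. Call round $t$ *rising* if $g_t^2>v_{t-1}$. Directly from the definitions,

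$$\beta_2v_{t-1}\le v_t\le v_{t-1}+\gamma g_t^2,\qquad 0\le\delta(v,g)\le h(v)\min\{1,\gamma g^2/v\}.\tag{3}$$

Also $v_t\le2G^2$, $|u_t|\le G/\epsilon$, and $u_t-m_th_t\to0$ geometrically.

Let $\mu_t$ be the law of $g_t$ given the past. For each $k\ge0$ and each monomial $P$ in $k+2$ variables, the terms

$$\xi_t^P=P(v_{t-1},g_t,\dots,g_{t+k})-\int P(v_{t-1},g_t,\dots,g_{t+k-1},x)\,\mu_{t+k}(dx)$$

are bounded martingale differences. Almost surely, all the countably many series $\sum_t\eta_t\xi^P_t$ converge.

For an interval $I$ of rounds, its *weight* is $\sum_I\eta_t$, and $\operatorname{avg}_I$ denotes the $\eta_t$-weighted average. A sequence of intervals $I_r$ with $\min I_r\to\infty$ is *regular with limit $\mu$* if:

1. $\eta_{\min I_r}/\sum_{I_r}\eta_t\to0$;
2. $\operatorname{avg}_{I_r}\xi^P_t\to0$ for every $P$;
3. each moment of $\mu_t$ tends to that of $\mu$, uniformly over $t\in I_r$.

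By condition 1 and summation by parts, $\operatorname{avg}_{I_r}(\phi_t-\phi_{t-1})\to0$ for every bounded sequence $\phi_t$.

### B.2 Auxiliary Lemmas and Full Proofs

**Lemma B.1 (Balance across a level).** *Let $(I_r)$ be regular with limit $\mu$. Along a subsequence, the weighted empirical law of $(v_{t-1},g_t,g_{t+1},\dots)$ converges weakly to $\pi\otimes\mu^{\mathbb N}$ for some law $\pi$. For $(v,g)\sim\pi\otimes\mu$, put*

$$H=\mathbb Eh(v),\qquad F(\sigma)=\mathbb P(\sqrt v\le\sigma),\qquad U(\sigma)=\mathbb E\min\{g^2,\sigma^2\}.$$

*Then*

$$\mathbb E\,\delta(v,g)\le2\gamma H,\tag{4}$$

$$F(\sigma)\,U(\sigma/\sqrt\gamma)\le2F(2\sigma)\,U(2\sigma)\qquad(\sigma>0).\tag{5}$$

*Proof.* The state space is compact, so a subsequence converges. Conditions 2 and 3 make every mixed moment of the limit factorise, which identifies it as a product.

For (4), we claim that $\delta(v_{t-1},g_t)\le h_{t-1}-h_t+2\gamma h_{t-1}$. In a rising round, $\delta=h_{t-1}-h_t$. In any other round, (3) gives $\delta\le\gamma h_{t-1}$ and $h_t\le(1+\gamma)h_{t-1}$. Averaging the claim proves (4).

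For (5), write $v=v_{t-1}$ and $g=g_t$. Then

$$\min\{v_t,2\sigma^2\}-\min\{v,2\sigma^2\}\ge\min\{\gamma g^2,(2\sigma^2-v)_+\}-2\gamma\min\{g^2,4\sigma^2\}\mathbf 1_{v\le4\sigma^2}.$$

There are three cases to check.

- In a rising round, the left side equals the first term on the right.
- In another round with $v>4\sigma^2$, both sides vanish, since $v_t\ge v/2$.
- Otherwise $g^2\le v\le4\sigma^2$. The left side is at least $-\gamma g^2$ and the right side is at most $-\gamma g^2$.

The average of the left side tends to zero. The right side is bounded and lower semicontinuous, so its integral against $\pi\otimes\mu$ is at most zero. Restricting its first term to $v\le\sigma^2$ and dividing by $\gamma$ gives (5). ∎

**Lemma B.2 (Discounted mass).** *Suppose (5) holds, with $g$ bounded and $\alpha=\mathbb E|g|>0$. Put $V=\mathbb Eg^2$ and $\mathcal K=\mathbb Eg^4/V^2$. For an absolute constant $C_1$,*

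$$B:=\mathbb E\bigl[|g|\,\delta(v,g)\bigr]\le C_1\min\{\sqrt\gamma,\ \gamma\sqrt{\mathcal K}\}\,\alpha H.$$

*Proof.* Markov's inequality gives

$$F(\sigma)\le H(\sigma+\epsilon).\tag{6}$$

Choose $n$ with $2^n\le\gamma^{-1/2}<2^{n+1}$. For the bound with $\sqrt\gamma$ we may assume $n\ge6$, since always $B\le\alpha H$. As $\sigma\downarrow0$ we have $U(\sigma)/\sigma^2\to\mathbb P(g\ne0)>0$. So (5) gives $F(0)/\gamma\le8F(0)$, and hence $F(0)=0$.

**Step 1: Two adjacent levels.** For $k\in\mathbb Z$ write $F_k=F(2^k)$ and $U_k=U(2^k)$. Both are non-decreasing, and $U_{k+1}\le4U_k$. Applying (5) at $2^k$ and at $2^{k+1}$ gives

$$F_kU_{k+n}\le2F_{k+1}U_{k+2},\qquad F_{k+1}U_{k+n}\le2F_{k+2}U_{k+2}.$$

Hence $F_kU_{k+n}^2\le4F_{k+2}U_{k+2}^2$. When $F_k>0$, set $Z_k=U_{k+2}/\sqrt{F_k}$, so that

$$U_{k+n}\le2\sqrt{F_{k+2}}\,Z_k.\tag{7}$$

**Step 2: Iteration across scales.** Since $n\ge6$, (7) gives $Z_{k+i}\le2Z_k$ for $i=2,3,4$. Also $Z_{k+1}\le4Z_k$. Therefore $Z_{k+j}\le4\cdot2^{j/4}Z_k$ for all $j\ge0$. Apply (7) at $k+j$ and then use (6):

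$$F_kU_{k+n+j}\le8\cdot2^{j/4}\sqrt{F_kF_{k+j+2}}\;U_{k+2}\le16\cdot2^{3j/4}H(2^k+\epsilon)\,U_{k+2}.\tag{8}$$

This also holds when $F_k=0$.

**Step 3: Summation.** On the shell $2^{k-1}<\sqrt v\le2^k$, (3) and $\min\{1,x^2\}\le\min\{1,|x|\}$ give

$$|g|\,\delta(v,g)\le\frac{4|g|\min\{1,|g|2^{-k-n}\}}{2^k+\epsilon}\le\frac8{2^k+\epsilon}\sum_{j\ge0}\frac{\min\{g^2,4^{k+n+j}\}}{2^{k+n+j}}.$$

For the last inequality, use the term $j=0$ if $|g|\le2^{k+n}$. Otherwise use the term with $2^{k+n+j}\le|g|<2^{k+n+j+1}$. Independence and (8) now yield

$$B\le128\,H\,2^{-n}\sum_{j\ge0}2^{-j/4}\sum_{k\in\mathbb Z}2^{-k}U_{k+2}.$$

The sum over $k$ is at most $16\alpha$, because $\sum_k2^{-k}\min\{g^2,4^k\}\le4|g|$. Thus $B=O(\sqrt\gamma\,\alpha H)$.

**Step 4: Small kurtosis.** If $\gamma\mathcal K>2^{-9}$, the second bound follows from the first. Assume $\gamma\mathcal K\le2^{-9}$.

At $x_0^2=2\mathcal KV$ we have $U(x_0)\ge V-\mathbb Eg^4/x_0^2=V/2$. Since $U(x)/x^2$ is non-increasing, it follows that $U(x)\ge\min\{V/2,x^2/(4\mathcal K)\}$ for all $x$. Moreover $U(2\sigma)\le\min\{2\sigma\alpha,4\sigma^2\}$. So (5) gives

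$$F(\sigma)\le\max\{8\sigma\alpha/V,\ 32\gamma\mathcal K\}\,F(2\sigma)\le F(2\sigma)/16\qquad\text{for }\sigma\le\sigma_0:=\frac V{128\alpha}.$$

Summing over dyadic shells below $\sigma_0$ and using (6),

$$\mathbb E\frac{h(v)}v\le\frac H{\sigma_0^2}\Bigl(1+\sum_{i\ge0}8^{i+1}16^{-i}\Bigr)=\frac{17H}{\sigma_0^2}.$$

Finally, $B\le\gamma\,\mathbb E|g|^3\,\mathbb E[h(v)/v]$ by (3). The inequalities $\mathbb E|g|^3\le\sqrt{\mathcal K}\,V^{3/2}$ and $\alpha\le\sqrt V$ give $B=O(\gamma\sqrt{\mathcal K}\,\alpha H)$. ∎

**Lemma B.3 (Cohort kurtosis).** *If $g$ is the mean of a uniform $M$-subset of $N$ numbers and $M\le N/2$, then $\mathbb Eg^4\le128(N/M)(\mathbb Eg^2)^2$.*

*Proof.* Let the numbers have mean $a$ and variance $s^2$. Their fourth central moment is at most $Ns^4$, and $\operatorname{Var}g\ge s^2/(2M)$. By Hoeffding (1963, Theorem 4), a continuous convex function of the sample sum has no larger expectation without replacement than with replacement. Hence

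$$\mathbb E(g-a)^4\le(N/M+3)s^4/M^2\le16(N/M)(\operatorname{Var}g)^2.$$

Now use $g^4\le8a^4+8(g-a)^4$. ∎

**Lemma B.4 (Drift with momentum).** *In Lemma B.1, let $\mu$ be the law of a cohort mean, with $a=\mathbb Eg$ and $\alpha=\mathbb E|g|$. Along the subsequence,*

$$\liminf_r\operatorname{avg}_{I_r}u_t\ge H(a-\kappa\alpha).$$

*Proof.* Expanding $m_t$ and shifting indices gives

$$\operatorname{avg}_{I_r}u_t=(1-\beta_1)\sum_{k\ge0}\beta_1^k\operatorname{avg}_{I_r}(g_th_{t+k})+o(1).$$

The map $x\mapsto h(v)-h(v+x)$ is concave and vanishes at zero, so it is subadditive. Thus (3) implies

$$|h_{t+k}-h_{t-1}|\le\sum_{i=0}^k\delta(v_{t-1},g_{t+i})+(q^{-k-1}-1)h_{t-1}.$$

Multiply by $|g_t|$ and pass to the product limit. The term $i=0$ contributes $B$. Each term with $i\ge1$ contributes at most $2\gamma\alpha H$, by independence and (4). Therefore

$$\liminf_r\operatorname{avg}_{I_r}(g_th_{t+k})\ge aH-B-(2k\gamma+q^{-k-1}-1)\alpha H.$$

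The weighted sum of the bracket is

$$\frac{2\gamma\beta_1}{1-\beta_1}+\frac{1-q}{q-\beta_1}\le\frac{4\gamma}{1-\beta_1}.$$

Lemmas B.2 and B.3 give $B\le C\gamma\sqrt R\,\alpha H$ with $C=12C_1$, and $B=0$ if $\alpha=0$. Fatou's lemma completes the proof. ∎

### B.3 Proof of Theorem 4.4 and Corollary 4.5

Fix $j$ and an accumulation value $x$ of that coordinate. We show that there is $\mathbf w^+\in\Omega$ with $w_j^+=x$ and

$$\partial_jf(\mathbf w^+)\le\kappa\bigl(|\partial_jf(\mathbf w^+)|+\rho_j(\mathbf w^+)\bigr).\tag{9}$$

**Step 1: Windows without descent.** Given $\zeta>0$, put $\lambda=\zeta\epsilon/(5G)$. Divide the late rounds into consecutive blocks of weight between $\lambda$ and $2\lambda$. Within a block, every coordinate moves by at most $2\zeta/5$.

Infinitely many blocks start within $\zeta$ of $x$ and have $\operatorname{avg}u_t\le\zeta$. Suppose otherwise. Then every late block starting in $[x-\zeta,x+\zeta]$ lowers the coordinate by at least $\zeta\lambda$. Some late block starts there, so a later one starts below $x-\zeta$. By induction, all subsequent blocks start below $x-3\zeta/5$. The coordinate then stays below $x-\zeta/5$, contradicting the choice of $x$.

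**Step 2: Regularity.** Take $\zeta=1/r$ and choose such a block $I_r$. Since the series $\sum\eta_t\xi^P_t$ converge, we can choose the blocks late enough for conditions 1 and 2 to hold. Along a subsequence, the iterates in $I_r$ converge uniformly to some $\mathbf w^+\in\Omega$ with $w_j^+=x$.

By Borel–Cantelli, almost surely every stored state has age $O(\log t)$. Assumption 4.3 gives $\eta_t=O(t^{-1/2})$, so the model moves by $o(1)$ during that time. Continuity of $Q$ now gives $\mathbf y_i\to Q(\nabla f_i(\mathbf w^+))$ uniformly on $I_r$. Hence condition 3 holds. The limit is the law of a cohort mean with $a=\partial_jf(\mathbf w^+)$ and $\alpha\le|a|+\rho_j(\mathbf w^+)$.

**Step 3: Conclusion.** Lemma B.4 gives $0\ge H(a-\kappa\alpha)$ with $H>0$, which proves (9). By symmetry, some $\mathbf w^-\in\Omega$ with $w_j^-=x$ satisfies (9) with $-\partial_jf$ on the left.

Parts (a) and (c) follow at once. For (b), the set $\Omega$ is connected, because the run is bounded and its steps tend to zero. The subsets of $\Omega$ on which (1) fails with positive and with negative derivative are disjoint and relatively open. Neither is all of $\Omega$, so together they cannot cover it.

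For the corollary, rearrange (1) and use $\rho_j\le\frac2N\sum_i|e_{ij}|$. The integer quantiser rounds to the nearest point of a grid that contains zero and has spacing at most $\|\nabla f_i\|_\infty/(2^{b-1}-1)$. ∎

### B.4 Proof of Theorem 4.6

**Step 1: Reduction to linear clients.** It suffices to find slopes $c_i$, with mean $a\ge\kappa_0(a+\rho)>0$, whose i.i.d. cohort means satisfy

$$\limsup_{n\to\infty}\ \sup_{(m_0,v_0)}\frac1n\sum_{t=1}^n\mathbb E[m_th_t]<0,\tag{10}$$

where the supremum is over any bounded set of states.

Indeed, take $f_i'(w)=c_i+(1+\max_k|c_k|)\min\{1,w_+\}$. Then $f'\ge a$ and $\rho$ is constant. For $w\ge1$ every input is at least $1$. Fix $n$ so large that, from every state in $[-G,G]\times[0,2G^2]$, the expected sum of $n$ values $m_th_t$ is negative while $w\le0$ and positive while $w\ge1$.

The displacement over a block of $n$ rounds starting at $\tau$ is $-\eta_\tau\sum m_th_t$, up to errors that are summable over blocks. The martingale parts of these displacements form a convergent series. Late blocks starting below $-1$ have positive conditional drift, so over any late run of such blocks the iterate falls by only $o(1)$. The iterates are therefore bounded below. The same argument above $2$ bounds them above.

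**Step 2: Adam.** Put $p=M/N$, $a=\gamma R/30$ and $A=(1-p+a)/p\ge2$. Give one client the slope $MA+M-1$ and all others the slope $-1$. Then $g_t=A$ with probability $p$, and $g_t=-1$ otherwise. The mean is $a$, and $a+\rho\le2+3a\le2.1$. This gives the stated $\kappa_0$.

Adam forgets its initial state geometrically, so we may compute (10) for the stationary process driven by two-sided inputs. With $H=\mathbb Eh(v_0)$,

$$\mathbb E[m_0h_0]=aH+(1-\beta_1)\sum_{k\ge0}\beta_1^k\operatorname{Cov}(g_{-k},h_0).$$

Let $z$ be $v_0$ with $g_{-k}$ replaced by $-1$, so $1\le z\le v_0$. Put $\theta=\gamma\beta_2^k(A^2-1)$. Then

$$\operatorname{Cov}(g_{-k},h_0)=-(1-p)(1+a)\,\mathbb E[h(z)-h(z+\theta)].$$

Since $\epsilon\le1\le z$, we have $h(z)-h(z+\theta)\ge h(z)\,\theta/(4(z+\theta))$. Both factors decrease in $z$, so they are non-negatively correlated. Also $\mathbb Ev_0=1+p(A^2-1)\le2p(A^2-1)$. Jensen's inequality gives

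$$\mathbb E[h(z)-h(z+\theta)]\ge\frac H4\cdot\frac{\gamma\beta_2^k}{2p+\gamma}\ge\frac{H\gamma R\beta_2^k}{12}.$$

Finally, $1-p\ge2/3$ and $(1-\beta_1)/(1-\beta_1\beta_2)\ge2/3$. Hence $\mathbb E[m_0h_0]\le H(a-\gamma R/27)<0$.

**Step 3: Yogi.** Let $g_t=A$, called a *spike*, with probability $p$. Otherwise let $g_t=\pm1$, with conditional mean $-b<0$. The overall mean is $a=pA-(1-p)b$. Put $\ell=A^2$, and suppose

$$p\ell\le1/8,\qquad\gamma\ell\le1,\qquad\ell\ge\ell_0(\beta_1)\ge16.$$

Write $X_t=(v_t-1)/\gamma$. After $\lceil1/\gamma\rceil$ rounds, $X_t\ge-1$ holds permanently. The variable $Y_t=(X_t-1)_+$ rises by at most $\ell$ at a spike, and otherwise becomes $(Y_{t-1}-1)_+$. Thus

$$\mathbb E[Y_t^2-Y_{t-1}^2\mid\text{past}]\le-Y_{t-1}+1+p\ell^2.$$

Summing shows that the time average of $\mathbb EX_t$ is at most $2+\ell/8+o(1)\le\ell/4+o(1)$. By Jensen's inequality, the time average of $\mathbb Eh_t$ is at least $h_*-o(1)$, where $h_*=h(1+\gamma\ell/4)$. These errors are uniform over bounded initial states.

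After the initial rounds, a spike leaves $X_t\ge\ell-1$. This is clear if the round is rising. Otherwise $v_t\ge\beta_2\ell\ge1+\gamma\ell$. Every other round lowers $X$ by at most one, so $X_{t+k}\ge\ell/2$ for $k\le\ell/2-1$. On $[1/2,2]$, both $h$ and $|h'|$ lie between positive absolute constants. For large enough $\ell_0(\beta_1)$, it follows that

$$(1-\beta_1)\sum_k\beta_1^k\,\mathbb E[h_{t+k}\mid g_t=A]\le h(1+\gamma\ell/2)+O(\beta_1^{\ell/2-1}\gamma\ell)\le(1-c_0\gamma\ell)h_*,$$

with $c_0\in(0,1)$ absolute. The accumulator does not see the signs of the inputs, so

$$\mathbb E[g_th_{t+k}]=(a+b)\,\mathbb E[h_{t+k}\mid g_t=A]-b\,\mathbb Eh_{t+k}.$$

The left side of (10) is therefore at most $h_*[(a+b)(1-c_0\gamma\ell)-b]$. This is negative whenever $0<a\le c_0\gamma\ell b$.

**Step 4: Realising this law.** Use $n_s=\lceil N/R\rceil$ spike clients, so $p\in[1/R,2/R]$. Among the other clients, let those with slope $-1$ outnumber those with slope $1$ by $J\in[n_s\sqrt R/16,\ n_s\sqrt R/8]$. An integer of the required parity exists for large $R$. Set

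$$\vartheta=c_0\gamma R/256,\qquad A=(1+\vartheta)J/n_s.$$

Then $R/256\le\ell\le R/16$, so the conditions of Step 3 hold for $R\ge R_0(\beta_1)$. Moreover $a=\vartheta J/N\le c_0\gamma\ell b$. Finally $a\ge c_0\gamma\sqrt R/4096$, while $a+\rho\le3\,\mathbb E|g|\le6$. ∎

### B.5 Proof of Theorem 4.8

Fix a coordinate. Put $s_t=\sqrt{v_t}$ and $\Sigma=\sum_{t\le T}|g_t|$, and read $0/0$ as $0$. In this proof, implied constants may depend on $\beta_1$ and $\beta_2$.

**Step 1: Variation of the accumulator.** In a non-rising round, $s_{t-1}\ge s_t\ge q|g_t|$. Hence $s_{t-1}-s_t\le\gamma|g_t|/(2q)$ and $g_t^2/s_t\le|g_t|/q$. In a rising round, $g_t^2/s_t\le2(s_t-s_{t-1})/\gamma$. Total increase equals total decrease plus $s_T$, so

$$\sum_t(s_t-s_{t-1})_+\le\frac{\gamma\Sigma}{2q}+O(G),\qquad\sum_t\frac{g_t^2}{s_t}\le\frac{2\Sigma}q+O(G).$$

By Jensen's inequality and $s_t\ge q^ks_{t-k}$,

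$$\frac{m_t^2}{s_t}\le(1-\beta_1)\sum_{k<t}(\beta_1/q)^k\frac{g_{t-k}^2}{s_{t-k}}.$$

The coefficients sum to at most $2q$. Therefore $\sum_tm_t^2/s_t\le4\Sigma+O(G)$. Each term is $O(G)$, because $s_t\ge\sqrt\gamma|g_t|$.

Write $u_t=m_t/d_t$, where $d_t=(1-\beta_1^t)(s_t/\sqrt{1-\beta_2^t}+\epsilon)$ and $d_0=0$. Then $d_t\ge(1-\beta_1^t)s_t$ and $\sum_t|d_t-s_t-\epsilon|=O(G+\epsilon)$. Consequently

$$\sum_t(d_t-d_{t-1})_+\le\frac{\gamma\Sigma}{2q}+O(G+\epsilon),\qquad\sum_t\frac{m_t^2}{d_t}\le4\Sigma+O(G).\tag{11}$$

**Step 2: Regret.** Clipping is non-expansive, so

$$m_t(w_t-w)\le\frac{d_t}{2\eta}\bigl[(w_t-w)^2-(w_{t+1}-w)^2\bigr]+\frac{\eta m_t^2}{2d_t}.$$

Substitute $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, sum by parts, and use $|w_t-w_{t+1}|\le\eta|m_t|/d_t$. This gives

$$\sum_tg_t(w_t-w)\le\frac{D^2}{2\eta}\sum_t(d_t-d_{t-1})_++\frac\eta{1-\beta_1}\sum_t\frac{m_t^2}{d_t}+O(DG).$$

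By (11), the coefficient of $\Sigma$ is $(1+1/q)D\sqrt{\gamma/(1-\beta_1)}$, and $1+1/q<5/2$. Summing over coordinates proves (2).

**Step 3: Adam.** On $[0,D]$, repeat the period-$n$ sequence $2n,-1,\dots,-1$. Adam satisfies $\sqrt{v_t}\ge\sqrt\gamma\,q^k|g_{t-k}|$, so $|u_t|=O(1)$ uniformly in $n$. By geometric decay, $u_t\le-1/4$ after the first $O(\log n)$ rounds of each period.

Fix $n$ large, independently of $\eta$. Each period then either ends at $D$ or raises the iterate by at least $\eta n/8$. Eventually every period starts at $D$. Its regret against $w=0$ is then at least $2nD-(n-1)D>nD$, while its total absolute input is less than $3n$. ∎
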